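# Horizon-free conditions for exact convexity in multistage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic mixed-integer programs (M-SMIPs) whose integer decisions range over finite sets and affect the rest of the model only through constraints with a random right-hand side. We give explicit conditions under which all expected cost-to-go functions are exactly convex. Each condition concerns a single stage and involves neither the horizon nor the later distributions.

Suppose that the integer decisions are made after a forecast of the right-hand side and before its error is known, and that forecast and error are independent with log-Lipschitz densities. Then it suffices that their scale is four times the radius of the set of shifts that the integer decisions can produce. If constraint violations have a bounded price and the integer decisions respond gradually to prices, the scale may be far smaller than this radius. If the integer decisions enter only one constraint, no forecast error is needed, and a local total variation inequality characterizes the continuous densities that guarantee convexity. Under each condition, stochastic dual dynamic programming with affine cuts and exact expectations converges to the true optimum on compact state sets. Counterexamples show that, in general, the forecast and the forecast error are both needed and that normal distributions do not suffice.

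**Keywords:** Stochastic programming, Mixed-integer programming, Multistage recourse models, Convexity, Stochastic dual dynamic programming

## 1 Introduction

Large multistage stochastic linear programs are usually solved by stochastic dual dynamic programming (SDDP) [16], which bounds convex expected cost-to-go functions from below by affine cuts. In multistage stochastic mixed-integer programs (M-SMIPs), these functions need not be convex. Lin, Romeijnders and van Beesten [14] recently showed that randomness counteracts this. For every $\epsilon>0$, there exist densities of the right-hand sides for which all expected cost-to-go functions lie within $\epsilon$ of convex functions.

Their densities are chosen backwards in time, and the variability required in one stage depends on a polyhedral approximation of the next stage. The result therefore does not say how much variability is enough, or whether a fixed amount can serve for a long horizon. As noted in [14], it also does not cover SDDP, which changes the approximation of the next stage in every iteration. The first difficulty is inherent. Proposition 1 below shows that, for any fixed variance, the non-convexity in their model class can grow linearly with the horizon.

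In this paper, we resolve both difficulties for a class of M-SMIPs by showing that their Bellman operators *preserve convexity*. The approximation error is then zero, whatever convex function represents the future. In our class, the integer decisions range over finite sets and act only through the random constraints. In each stage, part of the right-hand side is observed first. The integer decisions are made next, the remainder is observed, and the continuous decisions follow. This is the order of events when generating blocks or production batches are committed on a demand forecast.

The class neither contains nor is contained in that of [14]. We exclude unbounded integer variables, and integer variables that are linked to continuous ones by deterministic constraints. We allow real data, arbitrary costs and constraints among the integer decisions, and state equations without noise.

Exact convexity was characterized for two-stage simple integer recourse in [10]. For general two-stage models, [18] derives convex approximations with total variation error bounds, and [11] gives recent bounds of this type. Deterministic integer programs are known to be convex on cosets of a lattice [5, 13]. Outside stochastic programming, [7] investigates when shocks make dynamic programs with non-convex choice sets behave like standard ones, [9] smooths discrete choices by taste shocks, and [4] obtains convexity from noise combined with risk aversion. We know of no earlier condition that gives exact convexity for arbitrary finite decision sets, uniformly over convex future costs.

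In contrast to [14, 18], we do not use periodicity. Each switch of the optimal integer decision creates a concave kink. We bound the negative curvature of these kinks by a divergence of the optimal decision, viewed as a function of the forecast. Integration by parts then shows that the positive curvature between the kinks dominates.

Our contributions are as follows.

- For independent log-Lipschitz forecasts and errors, we prove that convexity is preserved in two regimes.
  1. The shifts produced by the integer decisions lie in a ball of radius $1/4$, in the norm defined by the noise (Theorem 1). The constant is universal and within a factor four of the best possible.
  2. Prices are bounded, and the integer decisions follow a Lipschitz supply curve up to steps that are small relative to the noise (Theorem 2). For a fixed number of random constraints, each with $N$ units at evenly spaced costs, noise of order $N^{7/9}$ suffices.
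- When the integer decisions enter a single constraint, we give a condition that needs no forecast error. Among continuous densities it is also necessary for a guarantee over all such models (Theorem 3).
- Under any of these conditions, all expected cost-to-go functions are convex for every horizon (Theorem 4). Averaging linear programming duals with the integer decisions fixed gives valid and tight cuts (Theorem 5). SDDP with these cuts and exact expectations converges on compact state sets (Theorem 6).
- We show that the forecast, the forecast error and the tail assumption cannot be dropped in general (Propositions 1–3).

Exact decomposition methods for general M-SMIPs use binary states [19] or non-convex cuts [1, 17]. Under our conditions, neither device is required.

Section 2 states the model, and Section 3 derives two curvature identities. Section 4 treats a single stage. Section 5 contains the multistage results and the counterexamples, and Section 6 concludes.

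## 2 Formulation of M-SMIPs

The random right-hand side in stage $t=1,\dots,T$ is $\omega_t=\xi_t+\eta_t\in\mathbb R^m$. We observe the *forecast* $\xi_t$ and choose an integer vector $z_t\in Z_t$. We then observe the *forecast error* $\eta_t$ and choose continuous state variables $x_t$ and local variables $y_t$. For a function $G$ on $X_t$ that represents future costs, let

$$v_t^G(s,x_{t-1}):=\inf_{x_t\in X_t,\ y_t\ge0}\big\{c_t^\top y_t+G(x_t):\ W_t(x_t,y_t)=(s,h_t)-T_tx_{t-1}\big\},\tag{1}$$

where $s\in\mathbb R^m$ and $h_t$ is deterministic. The Bellman operator of stage $t$ is

$$(\mathcal B_tG)(x_{t-1}):=\mathbb E_{\xi_t}\Big[\min_{z_t\in Z_t}\big\{q_t(z_t)+\mathbb E_{\eta_t}\big[v_t^G(\xi_t+\eta_t+V_tz_t,\,x_{t-1})\big]\big\}\Big].\tag{2}$$

The expected cost-to-go functions are $Q_{T+1}\equiv0$ and $Q_t:=\mathcal B_tQ_{t+1}$, and the optimal value is $Q_1(x_0)$. If $\eta_t=0$, the integer and continuous decisions are made together.

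**Assumption 1**

(a) We have $X_0=\{x_0\}$. The sets $X_t$ are non-empty polyhedra, the sets $Z_t$ are non-empty and finite, and $c_t\ge0$ and $q_t\ge0$.

(b) Problem (1) is feasible for all $s\in\mathbb R^m$ and $x_{t-1}\in X_{t-1}$.

(c) The vectors $\xi_1,\eta_1,\dots,\xi_T,\eta_T$ are independent and have finite means.

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm. Let $\mathcal C_t$ be the set of non-negative convex Lipschitz functions on $X_t$.

**Definition 1** Stage $t$ has *price cap* $L>0$ if for every $d\in\mathbb R^m$ there is a $y\ge0$ with $W_t(0,y)=(d,0)$ and $c_t^\top y\le L|d|$.

A price cap exists whenever the random constraints have penalized slack variables in both directions. We assume one only where stated.

**Lemma 1** *For $G\in\mathcal C_t$, the function $v_t^G$ extends from $\mathbb R^m\times X_{t-1}$ to a convex Lipschitz function on the whole space. Its Lipschitz constant is bounded in terms of the data in (1) and the Lipschitz constant of $G$. Under a price cap $L$, the extension is $L$-Lipschitz in $s$.*

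*Proof* The function $v_t^G$ is finite by Assumption 1, and it is convex because (1) is a convex program. By Hoffman's bound [8], the solution set of a linear system is Lipschitz in the right-hand side, in the Hausdorff distance, wherever it is non-empty. Hence $v_t^G$ is Lipschitz, with a constant $K$ as described. A price cap gives $v_t^G(s+d,x)\le v_t^G(s,x)+L|d|$. The function $\inf_{x'\in X_{t-1}}\{v_t^G(s,x')+K|x-x'|\}$ is the required extension. $\square$

Put $U_t:=V_tZ_t$, and assign to $u\in U_t$ the cost $\min\{q_t(z):z\in Z_t,\ V_tz=u\}$. By Lemma 1, each $\mathcal B_tG$ then has the following form.

**Definition 2** Let $U\subset\mathbb R^m$ be non-empty and finite, let $q:U\to\mathbb R$, and let $v:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex and Lipschitz. For random vectors $\xi,\eta$ with finite means, the *generic expected value function* is

$$Q(x):=\mathbb E_\xi\Big[\min_{u\in U}\{q(u)+g(\xi+u,x)\}\Big],\qquad g(s,x):=\mathbb E_\eta[v(s+\eta,x)].$$

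The state $x$ may enter $v$ in any jointly convex way. In particular, the noise need not smooth $Q$ in the directions in which $x$ moves.

## 3 Curvature of the smoothed value function

We first make three reductions, which remain in force in the proofs of convexity in Section 4.

First, convexity can be checked along lines, so we take $n=1$. Second, a uniformly small change of $v$ gives a uniformly small change of $Q$. After mollification, we may thus assume that $v$, and hence $g$, is smooth with bounded derivatives of every positive order. Mollification preserves convexity and the Lipschitz constant in $s$.

Third, we replace the minimum by

$$F_\beta(s,x):=-\frac1\beta\log\sum_{u\in U}e^{-\beta(q(u)+g(s+u,x))},\qquad Q_\beta(x):=\mathbb E[F_\beta(\xi,x)].$$

Since $\|Q-Q_\beta\|_\infty\le\beta^{-1}\log\#U$, the function $Q$ is convex if

$$\liminf_{\beta\to\infty}\ \inf_x\,Q_\beta''(x)\ge0.\tag{3}$$

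We fix $x$ and suppress it in the notation. Write the Hessian of $g$ in $(s,x)$ as

$$\mathbf H(s)=\begin{pmatrix}H(s)&\ell(s)\\ \ell(s)^\top&\nu(s)\end{pmatrix}\succeq0,\qquad \nu=\partial_x^2g.$$

Let $p(u)$ be the probability on $U$ proportional to $e^{-\beta(q(u)+g(s+u))}$, and let $\bar u(s):=\sum_up(u)u$ be the mean decision. For a pair $u,u'\in U$, put

$$d:=u-u',\qquad \bar{\mathbf H}:=\int_0^1\mathbf H(s+u'+\theta d)\,\mathrm d\theta,$$

and denote the blocks of $\bar{\mathbf H}$ by $\bar H,\bar\ell,\bar\nu$. For a quantity $\Phi$ that depends on the pair, let $\langle\Phi\rangle:=\frac\beta2\sum_{u,u'}p(u)p(u')\Phi(u,u')$.

**Lemma 2** *With $D$ denoting the Jacobian in $s$,*

$$\partial_x^2F_\beta=\sum_up(u)\,\nu(s+u)-\big\langle(\bar\ell^\top d)^2\big\rangle,\qquad D\bar u=-\big\langle dd^\top\bar H\big\rangle.\tag{4}$$

*Proof* Differentiation gives

$$\partial_x^2F_\beta=\mathbb E_p[\nu(s+u)]-\beta\operatorname{Var}_p\big(\partial_xg(s+u)\big),\qquad D\bar u=-\beta\operatorname{Cov}_p\big(u,\nabla_sg(s+u)\big).$$

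A covariance is half the expected product of the differences between two independent copies. Between $s+u'$ and $s+u$, the differences of $\partial_xg$ and $\nabla_sg$ are $\bar\ell^\top d$ and $\bar Hd$. $\square$

The first identity is the usual formula "mean curvature minus variance", as used in [3]. We will control its negative term with the second identity. The link between them is the Cauchy–Schwarz inequality

$$(\bar\ell^\top d)^2\le\bar\nu\;d^\top\bar Hd.\tag{5}$$

**Definition 3** A random vector is *log-Lipschitz* for a norm $\|\cdot\|$ on $\mathbb R^m$ if it has a positive density $f$ with $f(s+d)\le e^{\|d\|}f(s)$ for all $s$ and $d$.

Independent Laplace or logistic components with scales $\sigma_i$ are log-Lipschitz for $\|d\|=\sum_i|d_i|/\sigma_i$. The density proportional to $e^{-|s|/\sigma}$ is log-Lipschitz for $|\cdot|/\sigma$. Adding any independent random vector preserves the property.

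Such a density is locally Lipschitz and satisfies $|d^\top\nabla f|\le\|d\|f$ almost everywhere. Thus $f$ and $\nabla f$ are integrable. Integration by parts against a bounded function with bounded continuous derivatives therefore produces no boundary terms.

**Lemma 3** *If $\eta$ is log-Lipschitz for $\|\cdot\|$, then for all $s,d\in\mathbb R^m$,*

$$e^{-\|d\|}\mathbf H(s)\preceq\mathbf H(s+d)\preceq e^{\|d\|}\mathbf H(s),\qquad-\|d\|\,\mathbf H(s)\preceq\partial_d\mathbf H(s)\preceq\|d\|\,\mathbf H(s).$$

*Proof* We have $\mathbf H(s)=\int\nabla^2v(y,x)f_\eta(y-s)\,\mathrm dy$ with $\nabla^2v\succeq0$. This gives the first claim, and the second follows by differentiation. $\square$

Hessian bounds of this kind are known from generalized self-concordance [2]. Here, the forecast error provides them for every convex $v$.

## 4 Convexity of the expected value function $Q$

Throughout this section, $f$ denotes the density of $\xi$.

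### 4.1 Decisions with a bounded range

**Theorem 1** *Suppose that $\xi$ and $\eta$ are log-Lipschitz for a norm $\|\cdot\|$, and that $U$ lies in a ball of radius $1/4$ in this norm. Then $Q$ is convex, for every $q$ and every convex Lipschitz $v$.*

*Proof* Let $w$ be the center of the ball, and put $\nu_0(s):=\nu(s+w)$. By Lemma 3, $\nu(s+u)\ge e^{-1/4}\nu_0$ and $\bar\nu\le e^{1/4}\nu_0$. By (4), $\langle d^\top\bar Hd\rangle=-\operatorname{div}\bar u$. Hence (4) and (5) give

$$\partial_x^2F_\beta\ge e^{-1/4}\nu_0+e^{1/4}\nu_0\operatorname{div}\bar u.$$

We have $\|\bar u-w\|\le1/4$. Moreover, $|y^\top\nabla(f\nu_0)|\le2\|y\|f\nu_0$ for all $y$, by Definition 3 and Lemma 3. Therefore

$$\int f\nu_0\operatorname{div}\bar u=-\int(\bar u-w)^\top\nabla(f\nu_0)\ge-\frac12\int f\nu_0.$$

It follows that $Q_\beta''\ge\big(e^{-1/4}-\tfrac12e^{1/4}\big)\int f\nu_0\ge0$, so (3) holds. $\square$

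**Remark 1** The radius $1/4$ cannot be replaced by any $\rho>1$. Take standard Laplace variables $\xi$ and $\eta$, with $U=\{-\rho,\rho\}$, $q=0$ and $v(s,x)=(s+x)^2/2$. Up to a constant, $Q(x)=\frac12\mathbb E(|\xi+x|-\rho)^2$, so $Q''(0)=1-\rho<0$. This $v$ is not Lipschitz, but it is an increasing limit of convex Lipschitz functions. The corresponding functions $Q$ converge pointwise by monotone convergence, so one of them is non-convex.

### 4.2 Decisions with small steps

In a system with many units, the range of the integer decisions may far exceed the noise. We now compare the noise with a single step of the supply curve.

**Definition 4** The pair $(U,q)$ has *step* $b>0$ and *slope* $\gamma>0$ if there is a convex $C^2$ function $\psi$ on $\mathbb R^m$ with $\nabla^2\psi\preceq\gamma I$ such that

$$|u-\nabla\psi(\pi)|\le b\quad\text{for all }\pi\in\mathbb R^m\text{ and all }u\in\operatorname*{argmax}_{u'\in U}\{\pi^\top u'-q(u')\}.$$

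**Theorem 2** *Suppose that $\xi$ and $\eta$ are log-Lipschitz for $|\cdot|/\sigma$, that $v$ is $L$-Lipschitz in $s$, and that $(U,q)$ has step $b$ and slope $\gamma$. Then $Q$ is convex if*

$$\sigma\ge400\,m^{3/2}\Big(1+\frac{\gamma L}{\sigma}\Big)^{7/2}b.\tag{6}$$

**Example 1** Suppose that each random constraint has $N$ binary units of size one, with costs $L(i-\frac12)/N$ for $i=1,\dots,N$. Then $U=\{0,\dots,N\}^m$ and $q(u)=L|u|^2/(2N)$. A best response to $\pi$ rounds the projection of $N\pi/L$ onto $[0,N]^m$. Slightly mollifying this projection shows that we may take $b=\sqrt m$ and $\gamma=N/L$. Hence (6) holds for $\sigma\ge C_mN^{7/9}$, where $C_m$ depends only on $m$. For fixed $m$, the required noise is a vanishing fraction of the capacity $N$.

To prove Theorem 2, we measure $s$ and $u$ in units of $\sigma$, and costs in units of $L\sigma$. This replaces $b$ by $b/\sigma$ and $\gamma$ by $\gamma L/\sigma$, so we may assume that $\sigma=L=1$. Condition (6) then gives

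$$\rho:=2b\sqrt\kappa\le\frac1{200\,m^{3/2}\kappa^3},\qquad\text{where }\kappa:=1+\gamma.\tag{7}$$

For a unit vector $e$, integration by parts gives $e^\top H(s)e=-\int\partial_ev(s+y)\,\partial_ef_\eta(y)\,\mathrm dy\le1$. Hence $H\preceq I$.

The proof of Theorem 1 is modified in two ways. First, the fixed center $w$ is replaced by a smooth reference decision.

**Lemma 4** *There is a $C^1$ map $w:\mathbb R^m\to\mathbb R^m$, with values within distance $b$ of $U$, that has the following properties.*

(i) *With $H=H(s+w(s))$, we have $Dw(s)=-SH$ for a symmetric matrix $S$ with $0\preceq S\preceq(H+\gamma^{-1}I)^{-1}$.*

(ii) *If $u\in U$ and $|u-w(s)|>\rho$, then $q(u)+g(s+u)$ exceeds its minimum over $U$ by more than $b^2/2$.*

*Proof* See Appendix A.1. $\square$

Second, the scalar that multiplies $D\bar u$ is replaced by a matrix. A scalar no longer suffices, because $-\operatorname{div}\bar u$ may now be close to $m$ on average. For a matrix $\mathbf H\succeq0$ with blocks $H\preceq I$, $\ell$ and $\nu$, define

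$$\mu:=\frac1{5m\kappa^3},\qquad a:=(H+\mu I)^{-1}\ell,\qquad B:=\mu(H+\mu I)^{-1},$$

$$P(\mathbf H):=\Big(1+\frac1{4\kappa}\Big)aa^\top H+(1+4\kappa)\,\nu B^2+\frac{\nu}{4m\kappa}I.$$

**Lemma 5** *The matrix $P=P(\mathbf H)$ has the following properties.*

(i) *If $-\epsilon\mathbf H\preceq\bar{\mathbf H}-\mathbf H\preceq\epsilon\mathbf H$ with $0\le\epsilon\le1/(40m\kappa^2)$, then $(\bar\ell^\top d)^2\le d^\top\bar HPd$ for all $d\in\mathbb R^m$.*

(ii) *If $0\preceq S\preceq(H+\gamma^{-1}I)^{-1}$, then $\operatorname{tr}(PSH)\le\big(1-\frac1{4\kappa}\big)\nu$.*

(iii) *We have $|P|\le9\sqrt m\,\kappa^{3/2}\nu$. The derivative $\dot P$ in any direction $\dot{\mathbf H}$ with $-\mathbf H\preceq\dot{\mathbf H}\preceq\mathbf H$ satisfies $|\dot P|\le20\sqrt m\,\kappa^{3/2}\nu$.*

*Proof* See Appendix A.1. $\square$

*Proof of Theorem 2* Put $r(s):=s+w(s)$, $\nu_0(s):=\nu(r(s))$ and $P(s):=P(\mathbf H(r(s)))$. Below, $o(1)$ denotes a term that tends to zero as $\beta\to\infty$, uniformly in $s$ and $x$.

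By Lemma 4(ii), the decisions with $|u-w|>\rho$ have total probability at most $\#U\,e^{-\beta b^2/2}$. Since $U$, $w$, $\mathbf H$ and $P$ are bounded, these decisions contribute $o(1)$ to all sums in (4), and $|\bar u-w|\le\rho+o(1)$.

Now let $u$ and $u'$ both be within $\rho$ of $w$. Lemma 3 gives $\nu(s+u)\ge(1-\rho)\nu_0$. Together with (7), it also shows that Lemma 5(i) applies with $\mathbf H=\mathbf H(r(s))$ and $\epsilon=2\rho$. Since $\langle d^\top\bar HPd\rangle=-\operatorname{tr}(PD\bar u)$ by (4), we obtain

$$\partial_x^2F_\beta\ge(1-\rho)\nu_0+\operatorname{tr}(PD\bar u)-o(1).$$

Substituting $D\bar u=-SH+D(\bar u-w)$ and using Lemma 5(ii) yields

$$\partial_x^2F_\beta\ge\Big(\frac1{4\kappa}-\rho\Big)\nu_0+\operatorname{tr}\big(PD(\bar u-w)\big)-o(1).\tag{8}$$

It remains to integrate the trace term. From $S\preceq\gamma I$ and $HSH\preceq I$, we get $|SH|\le|S^{1/2}|\,|S^{1/2}H|\le\sqrt\gamma$. Hence $|Dr|\le1+\sqrt\gamma\le\sqrt{2\kappa}$. By Lemmas 3 and 5(iii), for each coordinate $j$,

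$$|\partial_j(fP)|\le\big(9+20\sqrt{2\kappa}\big)\sqrt m\,\kappa^{3/2}f\nu_0\le40\sqrt m\,\kappa^2f\nu_0.$$

Integration by parts therefore gives

$$\int f\operatorname{tr}\big(PD(\bar u-w)\big)=-\sum_{j=1}^m\int e_j^\top\partial_j(fP)\,(\bar u-w)\ge-40\,m^{3/2}\kappa^2\rho\int f\nu_0-o(1).$$

Combining this with (7) and (8), we find

$$Q_\beta''\ge\Big(\frac1{4\kappa}-\frac1{200\kappa}-\frac1{5\kappa}\Big)\int f\nu_0-o(1)\ge-o(1).$$

Thus (3) holds. $\square$

### 4.3 Decisions that enter a single constraint

For $m=1$, we need neither a forecast error nor a tail assumption. As in [14, 18], $|\Delta|f(I)$ denotes the total variation of $f$ on an interval $I$.

**Theorem 3** *Let $m=1$ and $R>0$, and consider the condition*

$$|\Delta|f([r,r+R])\le f(r)+f(r+R)\qquad\text{for all }r\in\mathbb R.\tag{9}$$

(i) *If (9) holds and $U$ lies in an interval of length $R$, then $Q$ is convex for all $q$, $v$ and $\eta$, including $\eta=0$.*

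(ii) *If $f$ is continuous and (9) fails, then there are a set $U$ in an interval of length $R$ and costs $q$ for which $Q$ is non-convex, with $v(s,x)=|s+x|$ and $\eta=0$.*

*Proof* (i) After translating $v$, we may assume that $U\subset[0,R]$. Mollifying $f$ preserves (9), and it changes $Q$ by a uniformly small amount because $v$ is Lipschitz. We may thus assume that $f$ is smooth. Integrating (9) over $r$ shows that $f'$ is integrable.

Let $A$ be a primitive of $\nu$, and put $\bar A(s):=\sum_up(u)A(s+u)$. We have $A(s+u)-A(s+u')=\bar\nu d$. Differentiating as in Lemma 2, and then using (4) and (5), gives

$$\bar A'=\sum_up(u)\nu(s+u)-\big\langle\bar\nu\bar Hd^2\big\rangle\le\partial_x^2F_\beta.$$

Moreover, $0\le\bar A(s)-A(s)\le\int_s^{s+R}\nu$. Integration by parts and Fubini's theorem yield

$$Q_\beta''\ge\int f\nu-\int f'\,(\bar A-A)\ge\int\nu(r)\Big[f(r)-\int_{r-R}^r(f')^+\Big]\mathrm dr.$$

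The bracket equals $\frac12\big(f(r-R)+f(r)-|\Delta|f([r-R,r])\big)$, which is non-negative by (9).

(ii) Suppose that (9) fails at $r$. Then, for some partition of $[r,r+R]$, the positive increments of $f$ sum to more than $f(r+R)$. Using continuity, we obtain points

$$r\le a_1<b_1<a_2<\dots<b_k<a_{k+1}=r+R\quad\text{with}\quad\sum_{i=1}^kf(b_i)>\sum_{i=1}^{k+1}f(a_i).$$

Let $J$ be a continuous piecewise linear function with slopes $\pm1$, whose local minima are the $a_i$ and whose local maxima are the $b_i$. Then $J(s)=\min_i\{J(a_i)+|s-a_i|\}$. For $U=\{-a_1,\dots,-a_{k+1}\}$ and $q(-a_i)=J(a_i)$, we get $Q(x)=\mathbb E[J(\xi+x)]$. Hence $Q''(0)=2\sum_if(a_i)-2\sum_if(b_i)<0$. $\square$

**Example 2** For a unimodal density with mode $0$, condition (9) says that $f(r)+f(r+R)\ge f(0)$ for $r\in[-R,0]$. A uniform distribution satisfies it if its support has length at least $R$.

For a normal density, the logarithm of $f(r)+f(r+R)$ is concave in $(r+R/2)^2$. The inequality is trivial at the endpoints, so only $r=-R/2$ has to be checked. Thus (9) holds exactly when the standard deviation is at least $R/\sqrt{8\log2}\approx0.425R$.

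## 5 Convexity for M-SMIPs

### 5.1 Simultaneous convexity of every $Q_t$

**Assumption 2** Every stage $t=2,\dots,T$ satisfies at least one of the following conditions.

(A) The vectors $\xi_t,\eta_t$ are log-Lipschitz for a norm in which $U_t$ lies in a ball of radius $1/4$.

(B) The vectors $\xi_t,\eta_t$ are log-Lipschitz for $|\cdot|/\sigma$, the stage has price cap $L$, the set $U_t$ with its costs has step $b$ and slope $\gamma$, and (6) holds.

(C) Only one row of $V_t$ is non-zero, and that coordinate of $U_t$ lies in an interval of length $R$. The corresponding component of $\xi_t$ is independent of the other components and has a density that satisfies (9).

**Theorem 4** *Under Assumptions 1 and 2, each $\mathcal B_t$ maps $\mathcal C_t$ into $\mathcal C_{t-1}$. In particular, $Q_2,\dots,Q_T$ are convex, for every horizon $T$.*

*Proof* Let $G\in\mathcal C_t$. By Lemma 1, $\mathcal B_tG$ is non-negative and Lipschitz, and it has the form in Definition 2. For $t=1$, its domain is a single point. For $t\ge2$, it is convex by Theorem 1 under (A), and by Theorem 2 under (B). Under (C), we condition on the other components of $\xi_t$ and apply Theorem 3(i), with $g$ in the role of $v$. The last claim follows by backward induction from $Q_{T+1}\equiv0$. $\square$

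Normal distributions are not log-Lipschitz. For them, Theorem 4 gives an exponentially small error.

**Corollary 1** *Suppose that Assumption 1 holds. Suppose also that every stage $t\ge2$ has price cap $L$, that $U_t$ lies in a Euclidean ball of radius $\rho$, and that $\xi_t,\eta_t$ are normal with covariance matrices $\succeq\sigma^2I$. If $M:=\sigma/(4\rho)\ge\sqrt{2m}$, then there are convex functions $\hat Q_t$ with*

$$\|Q_t-\hat Q_t\|_\infty\le C_m\,TL\sigma\,M^{m-1}e^{-M^2/2},\qquad t=2,\dots,T,$$

*where $C_m$ depends only on $m$.*

*Proof* Let $\phi$ be the standard normal density on $\mathbb R^m$. Define $k\ge0$ by $k(y)=0$ for $|y|\le M$, and by $\phi(y)+k(y)=(2\pi)^{-m/2}e^{M^2/2-M|y|}$ otherwise. The density $\tilde\phi:=(\phi+k)/(1+\int k)$ is log-Lipschitz for $M|\cdot|$. Since $|\tilde\phi-\phi|\le k+\phi\int k$ and $\int|y|\phi\le\sqrt m\le M$, we have

$$\int|y|\,|\tilde\phi-\phi|\le2\int|y|\,k\le C_m'\int_M^\infty r^me^{M^2/2-Mr}\,\mathrm dr\le2C_m'M^{m-1}e^{-M^2/2}=:\delta.$$

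The last step uses $r^m\le M^me^{m(r-M)/M}$ and $m/M\le M/2$.

Each $\xi_t$ and $\eta_t$ is distributed as $\sigma$ times a standard normal vector plus an independent vector. Replace the density of the standard normal vector by $\tilde\phi$. The new model satisfies (A), so its cost-to-go functions $\hat Q_t$ are convex. The integrands in (2) are $L$-Lipschitz in the noise, so each Bellman operator changes by at most $2L\sigma\delta$. These operators are non-expansive in the supremum norm, and the bound follows by summing over the stages. $\square$

For fixed $m$, $L$ and $\rho$, a standard deviation of order $\sqrt{\log(T/\epsilon)}$ therefore suffices for an error of $\epsilon$.

### 5.2 Affine cuts

A familiar way to price a mixed-integer program is to fix the integer variables at their optimal values and take the duals of the remaining linear program [15]. For a single realization, the resulting cut is in general invalid. Under our conditions, its expectation is valid.

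**Theorem 5** *Suppose that Assumptions 1 and 2 hold, and let $G\in\mathcal C_t$ and $\bar x\in X_{t-1}$. Let $z^*(\xi_t)$ be a measurable minimizer in (2) at $\bar x$. Let $\lambda(\xi_t,\eta_t)$ be an integrable choice of subgradient at $\bar x$ of the function $v_t^G(\xi_t+\eta_t+V_tz^*(\xi_t),\cdot)$ on $X_{t-1}$. Then*

$$(\mathcal B_tG)(x)\ge(\mathcal B_tG)(\bar x)+\mathbb E[\lambda]^\top(x-\bar x)\qquad\text{for all }x\in X_{t-1}.\tag{10}$$

*Proof* The case $t=1$ is trivial. For $t\ge2$, we use the notation of Definition 2. Let $g'(s)$ be the directional derivative of $g(s,\cdot)$ at $\bar x$ in the direction $x-\bar x$, and let $U^*(\xi)$ be the set of optimal decisions at $\bar x$. By Theorem 4 and dominated convergence,

$$Q(x)-Q(\bar x)\ge Q'(\bar x;x-\bar x)=\mathbb E\Big[\min_{u\in U^*(\xi)}g'(\xi+u)\Big].$$

We also have $g'(\xi+V_tz^*(\xi))\ge\mathbb E_\eta[\lambda]^\top(x-\bar x)$. It thus suffices to show that, almost surely, $g'(\xi+u)$ is the same for all $u\in U^*(\xi)$.

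Fix $u\ne u'$ in $U$. On each line parallel to $u-u'$, the function $s\mapsto g(s+u,\bar x)-g(s+u',\bar x)$ is monotone. The points of the line at which $u$ and $u'$ tie therefore form an interval. By Assumption 2 and Fubini's theorem, $\xi$ is almost surely not an endpoint of such an interval.

If $s$ is an interior point of the interval, then $g(\cdot,\bar x)$ is affine on an open segment containing $s+u$ and $s+u'$. The subdifferential of the jointly convex function $g$ is constant on an open segment on which $g$ is affine. Hence $g'(s+u)=g'(s+u')$. $\square$

If $G$ is polyhedral, then (1) is a linear program, and $-T_t^\top$ times an optimal dual vector of its equations is such a subgradient. Consider the following version of SDDP. We start from $G_t^0\equiv0$, keep $G_{T+1}^k\equiv0$, and perform two passes in iteration $k\ge1$.

1. Draw an independent path of the noise. Follow a measurable policy that solves (1)–(2) with $G=G_{t+1}^{k-1}$ in stage $t$, and record the states $x_t^k$, where $x_0^k=x_0$.
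2. For $t=T,\dots,1$, compute the right-hand side of (10) for $G=G_{t+1}^k$ and $\bar x=x_{t-1}^k$, using subgradients of least norm and exact expectations. Let $G_t^k$ be the maximum of this cut and $G_t^{k-1}$.

Let $J^k$ be the expected cost of the policy defined by the functions $G_t^k$. This policy is feasible for the M-SMIP.

**Theorem 6** *Suppose that Assumptions 1 and 2 hold and that the sets $X_t$ are compact, of dimension at most $n$. Then $G_1^k(x_0)\le Q_1(x_0)\le J^k$ for all $k$, and for a constant $C$ that depends on the instance,*

$$\frac1k\sum_{j=0}^{k-1}\mathbb E\big[J^j-G_1^j(x_0)\big]\le Ck^{-1/(n+1)}.$$

*In particular, $G_1^k(x_0)$ converges almost surely to the optimal value.*

*Proof* Theorem 5 and backward induction give $0\le G_t^k\le Q_t$. By Lemma 1 and the choice of subgradients, all $G_t^k$ have a common Lipschitz constant $K$. The remainder is a covering argument, as for convex problems [6, 12].

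Each cut is tight at its trial point, and $\mathcal B_t$ is monotone. Hence $(\mathcal B_tG_{t+1}^{j-1})(x_{t-1}^j)\le G_t^j(x_{t-1}^j)$. Telescoping along forward pass $j$ gives

$$\mathbb E\big[J^{j-1}-G_1^{j-1}(x_0)\big]=\mathbb E\sum_{t=1}^T\big(\mathcal B_tG_{t+1}^{j-1}-G_t^{j-1}\big)(x_{t-1}^j)\le\mathbb E\sum_{t=1}^T\big(G_t^j-G_t^{j-1}\big)(x_{t-1}^j).$$

For $\epsilon\le1$, let $\mathcal N$ be an $\epsilon$-net of $X_{t-1}$ with $O(\epsilon^{-n})$ points. The function $G_t^j-G_t^{j-1}$ is non-negative and $2K$-Lipschitz. Its value at $x_{t-1}^j$ is thus at most $2K\epsilon$ plus the sum of its values on $\mathcal N$. Summing over $j=1,\dots,k$ gives at most $2K\epsilon k+\#\mathcal N\max Q_t$. Taking $\epsilon=k^{-1/(n+1)}$ proves the bound. Almost sure convergence follows because $G_1^k(x_0)$ is non-decreasing in $k$. $\square$

### 5.3 The role of the assumptions

The first example has the form studied in [14], with noise in every constraint that links two stages. Its binary decision acts on a constraint for which no forecast is available.

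**Proposition 1** *Let $\omega_{t,1}$ and $\omega_{t,2}$ be independent $N(0,\sigma^2)$ variables. Consider the M-SMIP with states $(p_t,z_t)\in\mathbb R\times\{-1,1\}$, in which $z_t$ is chosen freely, $p_t=p_{t-1}+\omega_{t,1}$, and stage $t\ge2$ costs $|\omega_{t,2}+\epsilon p_{t-1}+z_{t-1}|$. For every $\sigma>0$, there is a $\Delta>0$ with the following property. For every $T\ge2$, there is a rational $\epsilon\in(0,1)$ such that $Q_2(\cdot,1)$ is at uniform distance at least $((T-2)\Delta-1)/2$ from all convex functions.*

The second example shows that Theorem 3 has no analogue for two constraints, however variable the right-hand side is.

**Proposition 2** *Let $m=2$, $\eta=0$ and $q=0$. There are a finite set $U\subset\mathbb Z^2$ and a convex polyhedral function $v$ such that $Q$ is non-convex for every distribution of $\xi$ with a finite mean.*

The third shows that normal distributions cannot replace log-Lipschitz ones in Theorem 1.

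**Proposition 3** *Let $m=2$ and $\xi,\eta\sim N(0,\sigma^2I)$. For every $\sigma>0$, there are a three-point set $U$ in a Euclidean ball of radius one, costs $q$ and a convex Lipschitz function $v$ such that $Q$ is non-convex.*

The proofs are given in Appendix A.2.

## 6 Conclusion

A finite amount of noise, determined stage by stage, can make all expected cost-to-go functions of an M-SMIP convex. This happens when finitely many integer options act through random constraints and enough log-Lipschitz noise is revealed both before and after the choice. For a single constraint, noise before the choice is sufficient. Since the conditions do not depend on the convex function that represents the future, they hold for every horizon and in every iteration of SDDP.

Several questions remain open. We have not optimized the constant or the exponents in (6), and we do not know the smallest order of noise that suffices in Example 1. Theorem 6 assumes exact expectations, so an implementation requires an analysis of the sampling error in the cuts. Finally, our results do not cover integer variables that are linked to the rest of the model by deterministic constraints, such as on/off states carried between stages.

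## Appendix A.1. Proofs of Lemmas 4 and 5

*Proof of Lemma 4* Define $\Phi(r):=r-\nabla\psi(-\nabla_sg(r))$. Its Jacobian is $I+KH(r)$, where $K=\nabla^2\psi(-\nabla_sg(r))$ satisfies $0\preceq K\preceq\gamma I$. The Jacobian is invertible, because a product of two positive semidefinite matrices has non-negative eigenvalues. Since $\nabla_sg$ is bounded, $\Phi$ is a bounded perturbation of the identity and hence proper. By Hadamard's global inverse function theorem, $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^m$. Put $w(s):=\Phi^{-1}(s)-s$.

(i) We have $Dw=(I+KH)^{-1}-I=-SH$ with $S:=(I+KH)^{-1}K$. If $K$ is invertible, then $S=(K^{-1}+H)^{-1}$, which has the stated properties. The general case follows by continuity.

(ii) Let $r=s+w$ and $\pi=-\nabla_sg(r)$, so that $w=\nabla\psi(\pi)$. Put $q^*(\pi):=\max_{u\in U}\{\pi^\top u-q(u)\}$, and let $\hat u$ be a maximizer. Then $|\hat u-w|\le b$. Since $0\preceq H\preceq I$,

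$$0\le g(s+u)-g(r)+\pi^\top(u-w)\le\tfrac12|u-w|^2\qquad\text{for all }u.$$

Suppose that $q(u)+g(s+u)$ is within $b^2/2$ of its minimum. Comparing $u$ with $\hat u$ gives $\pi^\top u-q(u)\ge q^*(\pi)-b^2$.

Let $e$ be a unit vector. By Definition 4, the slope of $\theta\mapsto q^*(\pi+\theta e)$ at $\theta\ge0$ is at most $e^\top w+\gamma\theta+b$. Hence, for $\theta>0$,

$$\theta\,e^\top u-b^2\le q^*(\pi+\theta e)-q^*(\pi)\le\theta(e^\top w+b)+\tfrac12\gamma\theta^2.$$

Taking $\theta=b\sqrt{2/\gamma}$ and maximizing over $e$ gives $|u-w|\le b(1+\sqrt{2\gamma})\le b\sqrt{3\kappa}\le\rho$. $\square$

*Proof of Lemma 5* Write $|d|_H:=(d^\top Hd)^{1/2}$, and note that $|Hd|\le|d|_H\le|d|$. We repeatedly use the following form of the Cauchy–Schwarz inequality. If $-\mathbf H\preceq\mathbf E\preceq\mathbf H$, then $|y^\top\mathbf Ey'|\le(y^\top\mathbf Hy)^{1/2}(y'^\top\mathbf Hy')^{1/2}$ for all $y$ and $y'$.

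In particular, $|\ell^\top d|\le\sqrt\nu\,|d|_H$. From $|a|_H^2+\mu|a|^2=\ell^\top a\le\sqrt\nu\,|a|_H$, we obtain

$$|a|_H\le\sqrt\nu,\qquad|a|\le\sqrt{\nu/\mu}.\tag{11}$$

The matrix $B$ commutes with $H$ and satisfies $0\preceq B\preceq I$.

(i) Since $\ell=Ha+B\ell$, we have $\ell^\top d=a^\top Hd+\ell^\top Bd$. Therefore

$$(\ell^\top d)^2\le\Big(1+\frac1{4\kappa}\Big)(a^\top Hd)^2+(1+4\kappa)\,\nu|Bd|_H^2=d^\top HPd-\frac{\nu}{4m\kappa}|d|_H^2.$$

Next, $|(\bar\ell-\ell)^\top d|\le\epsilon\sqrt\nu\,|d|_H$, so $(\bar\ell^\top d)^2\le(\ell^\top d)^2+3\epsilon\nu|d|_H^2$. By (11),

$$|Pd|_H\le\big(\tfrac54+5\kappa+\tfrac14\big)\nu|d|_H\le7\kappa\nu|d|_H,$$

so $d^\top HPd\le d^\top\bar HPd+7\kappa\epsilon\nu|d|_H^2$. The claim follows because $3\epsilon+7\kappa\epsilon\le10\kappa\epsilon\le1/(4m\kappa)$.

(ii) The eigenvalues of $H$ lie in $[0,1]$, so $HSH\preceq H(H+\gamma^{-1}I)^{-1}H\preceq(1-1/\kappa)H$. Together with (11), this gives $\operatorname{tr}(aa^\top HSH)\le(1-1/\kappa)\nu$.

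Since $\lambda\mu^2/(\lambda+\mu)^2\le\mu/4$ for $\lambda\ge0$, we have $\operatorname{tr}(B^2SH)\le\gamma\operatorname{tr}(HB^2)\le\kappa m\mu/4$. Finally, $\operatorname{tr}(SH)\le m$. Hence

$$\operatorname{tr}(PSH)\le\Big[\Big(1+\frac1{4\kappa}\Big)\Big(1-\frac1\kappa\Big)+\frac{5\kappa^2m\mu}4+\frac1{4\kappa}\Big]\nu\le\Big(1-\frac1{4\kappa}\Big)\nu.$$

(iii) We have $\mu^{-1/2}=\sqrt{5m}\,\kappa^{3/2}$. By (11), $|P|\le(\frac54\mu^{-1/2}+5\kappa+\frac14)\nu\le9\sqrt m\,\kappa^{3/2}\nu$.

Differentiating the definition of $a$ gives $(H+\mu I)\dot a=\dot\ell-\dot Ha$. Multiplying by $\dot a^\top$, we get $|\dot a|_H^2+\mu|\dot a|^2\le2\sqrt\nu\,|\dot a|_H$. Thus $|\dot a|_H\le2\sqrt\nu$ and $|\dot a|\le\sqrt{\nu/\mu}$.

Since also $|\dot Ha|\le|a|_H$, the derivative of $Ha$ has norm at most $3\sqrt\nu$. The derivative of $a(Ha)^\top$ therefore has norm at most $4\nu\mu^{-1/2}$. Further, $|\dot\nu|\le\nu$, and $\dot B=-\mu(H+\mu I)^{-1}\dot H(H+\mu I)^{-1}$ has norm at most $1/4$. Altogether,

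$$|\dot P|\le\big(5\mu^{-1/2}+\tfrac{15}2\kappa+\tfrac14\big)\nu\le20\sqrt m\,\kappa^{3/2}\nu.\qquad\square$$

## Appendix A.2. Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1* Let $g(y):=\mathbb E|\omega_{2,2}+y|$. This function is even and $1$-Lipschitz, and it is strictly increasing on $\mathbb R_+$. Put $\underline g(y):=\min\{g(y-1),g(y+1)\}$ and $\Delta:=g(1)-g(0)>0$. With $S_j\sim N(0,j\sigma^2)$,

$$Q_2(y/\epsilon,1)=g(y+1)+\sum_{j=1}^{T-2}\mathbb E\big[\underline g(y+\epsilon S_j)\big].$$

As $\epsilon\to0$, this converges to $g(y+1)+(T-2)\underline g(y)$. The value of the limit at $y=0$ exceeds the average of its values at $y=\pm1$ by at least $(T-2)\Delta-\frac12$. For small $\epsilon$, the excess is thus at least $(T-2)\Delta-1$. The distance to any convex function is at least half this excess. $\square$

*Proof of Proposition 2* Consider the parallelograms

$$K_0:=\{\alpha(1,0)+\alpha'(-\tfrac12,1):|\alpha|,|\alpha'|\le\tfrac12\},\qquad K_1:=\{\alpha(1,\tfrac12)+\alpha'(0,1):|\alpha|,|\alpha'|\le\tfrac12\}.$$

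For $\tau\in[0,1]$, let $K_\tau:=(1-\tau)K_0+\tau K_1$, so that $0\in K_\tau\subset[-\frac34,\frac34]^2$. The integer translates of $K_0$ cover the plane, and so do those of $K_1$.

The set $K_{1/2}$ is invariant under quarter turns, and $2s_1+s_2\le11/8<3/2$ on it. It therefore contains no point of $(\frac12,\frac12)+\mathbb Z^2$. Hence the periodic function $\operatorname{dist}_\infty(\cdot,K_{1/2}+\mathbb Z^2)$ has a mean $\delta>0$.

Define

$$\varphi(s,\tau):=\max\{\operatorname{dist}_\infty(s,K_\tau),\ 2|s|_\infty-2\}.$$

This function is convex and polyhedral on $\mathbb R^2\times[0,1]$, and we extend it to such a function on $\mathbb R^3$. For $\tau\in[0,1]$, it vanishes on $K_\tau$, varies by at most one with $\tau$, and does not depend on $\tau$ if $|s|_\infty\ge2$.

Let $U:=\{-N,\dots,N\}^2$ and $F_\tau(s):=\min_{u\in U}\varphi(s+u,\tau)$, and put $E:=F_{1/2}-\frac12(F_0+F_1)$. Then $|E|\le1$, and $E(s)=0$ for $|s|_\infty\ge N+2$. For $|s|_\infty\le N-1$, we have $F_0(s)=F_1(s)=0$, and thus $E(s)\ge\operatorname{dist}_\infty(s,K_{1/2}+\mathbb Z^2)$. So $\int E\ge\delta(2N-2)^2-O(N)$, and we fix $N$ with $\int E>0$.

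Take $x=(p,\tau)\in\mathbb R^3$ and $v(s,x):=\varphi(s+p,\tau)$. For any distribution of $\xi$, Fubini's theorem gives

$$\int_{\mathbb R^2}\Big[Q(p,\tfrac12)-\tfrac12Q(p,0)-\tfrac12Q(p,1)\Big]\mathrm dp=\int E>0.$$

Hence $Q(p,\cdot)$ is non-convex for some $p$. $\square$

*Proof of Proposition 3* The function $g_0(s):=\mathbb E|s+\eta|$ is $1$-Lipschitz, radial and strictly increasing in $|s|$. Put $c:=\frac12(g_0(e_1)-g_0(0))>0$ and $\epsilon:=c/2$. Let $U:=\{0,u_+,u_-\}$ with $u_\pm:=(\pm1,-\epsilon)$, and let $q(0):=c$ and $q(u_\pm):=0$. Define

$$E(s):=\min_\pm g_0(s+u_\pm)-g_0(s)-c.$$

The function $E$ is bounded and continuous, and $E(0)\ge c$. Moreover,

$$E(s)\le\tfrac12g_0(s+e_1)+\tfrac12g_0(s-e_1)-g_0(s)+\epsilon-c,$$

and the right-hand side tends to $-c/2$ as $|s|\to\infty$. Thus $\Omega:=\{E>0\}$ is non-empty, open and bounded. Let $r:=\inf_{s\in\Omega}s_2$.

For $\lambda>0$, put $p:=\lambda\sigma^2e_2$ and

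$$v(s,x):=|s-p|+\exp\big(\lambda(s_2-p_2)+x-\lambda^2\sigma^2/2\big).$$

Then $g(s+p,x)=g_0(s)+e^{\lambda s_2+x}$. The decision $u=0$ is the unique optimum exactly when $\xi-p$ lies in

$$\Omega_x:=\big\{s:\ E(s)>(1-e^{-\lambda\epsilon})e^{\lambda s_2+x}\big\}\subseteq\Omega.$$

The density of $\xi-p$ is that of $\xi$ multiplied by $e^{-\lambda s_2-\lambda^2\sigma^2/2}$. The right derivative of $Q$ is therefore

$$Q'(x)=e^{x-\lambda^2\sigma^2/2}\Big[e^{-\lambda\epsilon}+(1-e^{-\lambda\epsilon})\,\mathbb P(\xi\in\Omega_x)\Big].$$

Let $x_1:=-\lambda(r+\epsilon/3)$ and $x_2:=-\lambda(r-\epsilon/3)$, so that $x_1<x_2$. For large $\lambda$, the set $\Omega_{x_2}$ is empty, whereas

$$\liminf_{\lambda\to\infty}\mathbb P(\xi\in\Omega_{x_1})\ge\mathbb P(\xi\in\Omega,\ \xi_2<r+\epsilon/3)>0.$$

Hence $Q'(x_2)/Q'(x_1)=O(e^{-\lambda\epsilon/3})$, and $Q$ is non-convex for large $\lambda$. As in Remark 1, $v$ can be replaced by a convex Lipschitz minorant. $\square$
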